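# On the Stabilization of Test Sets: Building Blocks, Fibers, and the Number of Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hemmecke proved that the Graver test sets of a two-stage stochastic integer program, with the same matrices in every scenario, consist of finitely many building blocks. We show that all building blocks appear once there are $2\cdot 3^n n^{3\min\{m,n\}}$ scenarios, where $m$ and $n$ count the first- and second-stage variables. This bound does not depend on the matrix entries. It also holds for mixed-integer programs, which may have infinitely many building blocks. Already for $m=1$, as many as $\binom{n}{\lfloor n/2\rfloor}$ scenarios can be necessary. For multi-stage mixed-integer programs whose matrices depend only on the stage, we find one scenario tree, determined by the numbers of variables in the stages, that produces all building blocks.

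## Introduction

Stochastic programs become large because a small system of constraints is repeated for every scenario. Their test sets inherit this repetition: long test set vectors are put together from short building blocks. In this work we ask how many scenarios are needed before every building block has been seen.

Let us fix the notions. We write $v^{(j)}$ for the components of a vector $v$, and $x\sqsubseteq v$ if every $x^{(j)}$ lies between $0$ and $v^{(j)}$. Each variable is declared to be either integer or continuous. The *mixed-integer kernel* of an integer matrix consists of the kernel vectors that respect these declarations. A *circuit* is a non-zero kernel vector of minimal support whose components are coprime integers.

**Definition 0.0.1** *(Graver Test Set, [11, 12])* The Graver test set $\mathcal G(M)$ of an integer matrix $M$ consists of

- the $\sqsubseteq$-minimal non-zero vectors of the mixed-integer kernel of $M$, and
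- the circuits of $M$ whose support contains only continuous variables.

Let $A$ and $T$ be integer matrices with $m\ge1$ columns, and let $W$ be an integer matrix with $n\ge 1$ columns. The two-stage program with $N$ scenarios has the matrix

$$A_N=\begin{pmatrix}A&&&\\T&W&&\\ \vdots&&\ddots&\\T&&&W\end{pmatrix}.$$

Throughout, all scenarios share $T$, $W$, and the integrality requirements.

**Definition 0.0.2** *(Building Blocks, [12])* Put $\mathcal G_N=\mathcal G(A_N)$. The set $\mathcal H_N$ contains the blocks $u,v_1,\dots,v_N$ of all $(u,v_1,\dots,v_N)\in\mathcal G_N$, each labeled with its stage. Put $\mathcal H_\infty=\bigcup_N\mathcal H_N$.

In 2001, Hemmecke [12, Theorem 3.2.11] proved that $\mathcal H_\infty$ is finite for pure integer programs, see also Hemmecke and Schultz [13]. Equivalently, $\mathcal H_\infty=\mathcal H_N$ for large $N$. The proof rests on a theorem of Maclagan [17] and gives no value of $N$, a difficulty noted in [12, Section 3.3]. Aschenbrenner and Hemmecke [2] extended finiteness to multi-stage integer programs.

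In 2019, Klein [14] gave an explicit bound $R$ on the components of the building blocks. Cslovjecsek et al. [5] strengthened his key lemma, and Klein and Reuter [15] improved the multi-stage bound. In the integer case it follows that $(R+1)^m$ scenarios suffice, since one scenario can be kept for each $u'\sqsubseteq u$ that has to be excluded. These estimates are doubly exponential in the block sizes. Any estimate obtained in this way grows with the matrix entries, because $R$ does. The more recent structure theory of integer recourse [6, 7, 16] allows large entries in $T$, but its periods still depend on the entries of $W$.

In the mixed-integer case $\mathcal H_\infty$ can be infinite [12, Section 5.3]. Brand et al. [3] showed that it is bounded for two stages. This does not imply that finitely many scenarios produce all of it.

Our main result removes the dependence on the entries and covers every pattern of integer and continuous variables.

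**Theorem 0.0.3** *(Stabilization)* Let $r=\operatorname{rank}W$ and $k=\min\{m,r\}$. Then $\mathcal H_\infty=\mathcal H_N$ for all

$$N\ \ge\ \nu(n,r,k):=2^{\,n-r+1}\binom nr n^{3k}.$$

In particular, $2\cdot3^n n^{3\min\{m,n\}}$ scenarios suffice.

We complement this by pure integer programs with $m=1$ that need $\binom nr$ scenarios. Hence the worst case is $2^{\Theta(n)}$ whenever $m=O(n/\log n)$. For arbitrary $m$, a factor $O(\log n)$ remains between the exponents of the two bounds. To the best of our knowledge, no bound independent of the entries was known, and stabilization itself is new for mixed-integer programs.

This paper is organized as follows. In Chapter 1 we show that the decompositions of a fiber of $W$ can be recognized from few of its points. In Chapter 2 we deduce Theorem 0.0.3, prove the lower bound, and enumerate $\mathcal H_\infty$ with polynomial delay for integer programs with fixed $m$ and $n$. Chapter 3 treats more than two stages, and Chapter 4 lists open problems. For standard facts on polyhedra we refer to [18].

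## Chapter 1. Decomposition of Fibers

This chapter concerns the matrix $W$ alone. Let $w_1,\dots,w_n$ be its columns, let $r$ be its rank, and put $d=n-r$. Let $\mathbb X\subseteq\mathbb R^n$ be the product of copies of $\mathbb Z$ and $\mathbb R$ that describes the second-stage variables. Fix $b\in W\mathbb X$ and put

$$\Lambda=\{z\in\mathbb X:Wz=0\},\qquad F=\{v\in\mathbb X:Wv=b\},\qquad \Sigma(v)=\{Wx:x\in\mathbb X,\ x\sqsubseteq v\}.$$

A vector $p$ lies in $\Sigma(v)$ for all $v\in F$ exactly if every point of $F$ is a sign-compatible sum of a point over $p$ and a point over $b-p$. In the integer case, this is the decomposition of extended fibers studied in [9], which goes back to the atomic fibers of [1].

**Theorem 1.0.1** *(Few Points Determine All Decompositions)* Let $E\subseteq\operatorname{im}W$ be a linear subspace of dimension at most $k$. There is a non-empty set $V\subseteq F$ with $|V|<\nu(n,r,k)$ and

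$$E\cap\bigcap_{v\in V}\Sigma(v)=E\cap\bigcap_{v\in F}\Sigma(v).$$

If $d=0$ or $E=\{0\}$, one point of $F$ suffices. For the rest of this chapter we therefore assume $d,r,k\ge1$.

A set $J\subseteq\{1,\dots,n\}$ is *independent* if its columns are linearly independent, and it is a *basis* if in addition $|J|=r$. We put

$$L_J=\{Wy:y\in\mathbb X,\ \operatorname{supp}(y)\subseteq J\}.$$

For a basis $B$ and $p\in\operatorname{im}W$, let $p_B\in\mathbb R^n$ be the unique solution of $Wx=p$ with support in $B$. Working modulo such groups is an idea of Gomory [10], and residue classes are also central in [6, 7, 16]. Here we need to keep the number of relevant classes independent of the determinants of $W$. The next section provides the tool for this.

### 1.1 Corners

Fix a basis $B$ and an ordering $j_1,\dots,j_d$ of the other indices. For $s=1,\dots,d$ define

$$\Lambda_s=\{z\in\Lambda:z^{(j_1)}=\dots=z^{(j_{s-1})}=0\},\qquad G_s=\{z^{(j_s)}:z\in\Lambda_s\}.$$

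The group $\Lambda_s$ is the sum of a linear space and a group generated by finitely many rational vectors. It contains a circuit with support in $B\cup\{j_s\}$, so $G_s\ne\{0\}$. Thus there are two cases.

- $G_s=\mathbb R$. Then we put $I_s=\{0\}$.
- $G_s=\ell_s\mathbb Z$ with $\ell_s>0$. Then we let $I_s$ be the open interval $(-\ell_s,\ell_s)$.

In both cases $G_s\cap I_s=\{0\}$. Any other coset of $G_s$ meets $I_s$ in two numbers $\beta$ and $\beta-\ell_s$, where $0<\beta<\ell_s$.

**Definition 1.1.1** *(Corner)* A point $v\in F$ is a corner for this basis and ordering if $v^{(j_s)}\in I_s$ for $s=1,\dots,d$.

Once the components $j_1,\dots,j_{s-1}$ of a point of $F$ are fixed, the possible values of component $j_s$ form a coset of $G_s$. Hence the corners can be built one component at a time. At each step either the value $0$ is forced, or there is one positive and one negative choice. Every partial choice can be completed, and the components outside $B$ determine the point. In particular, there are between $1$ and $2^d$ corners.

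**Lemma 1.1.2** Let $v,\tilde v$ be corners that agree in the components $j_1,\dots,j_{s-1}$, and let $x\sqsubseteq v$ and $\tilde x\sqsubseteq\tilde v$. If $z\in\Lambda$ agrees with $x-\tilde x$ in these components, then $z\in\Lambda_s$.

**Proof.** Suppose that $z\in\Lambda_t$ for some $t<s$. Both $x^{(j_t)}$ and $\tilde x^{(j_t)}$ lie between $0$ and $v^{(j_t)}$. Hence $z^{(j_t)}\in G_t\cap I_t=\{0\}$, and $z\in\Lambda_{t+1}$. The claim follows by induction. □

Let $Y'$ be the intersection of the sets $\Sigma(v)$ over all corners $v$.

**Lemma 1.1.3** *(Components outside the Basis Are Not Split)* Let $p\in Y'$. For each corner $v$ choose $x(v)\in\mathbb X$ with $x(v)\sqsubseteq v$ and $Wx(v)=p$. Consider all corners with prescribed components $j_1,\dots,j_{s-1}$. There is an $\varepsilon\in\{0,1\}$ such that all of them satisfy $x(v)^{(j_s)}=\varepsilon v^{(j_s)}$.

**Proof.** This is clear if the value $0$ is forced at step $s$. Otherwise, take any two of these corners $v,\tilde v$ with $v^{(j_s)}=\beta$ and $\tilde v^{(j_s)}=\beta-\ell_s$. By Lemma 1.1.2, the numbers

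$$x(v)^{(j_s)}\in[0,\beta]\qquad\text{and}\qquad x(\tilde v)^{(j_s)}\in[\beta-\ell_s,0]$$

differ by a multiple of $\ell_s$. So they are both $0$, or they are $\beta$ and $\beta-\ell_s$. Since this holds for every such pair, the same alternative holds for all pairs. □

**Lemma 1.1.4** *(Consequences of Testing the Corners)*

1. The set $Y'$ meets at most $2^d$ cosets of $L_B$.
2. Every $p\in Y'$ satisfies $p_B\sqsubseteq b_B$.
3. Fix $\tilde p\in Y'$. Let $y$ range over the vectors of $\mathbb X$ with support in $B\cup\{j_d\}$ and $\tilde p+Wy\in Y'$. Then the numbers $y^{(j_d)}$ lie in at most two cosets of $G_d$.

**Proof.** 1. Fix a corner $v$. By Lemma 1.1.3, each $p\in Y'$ lies in $\sum_{j\in S}v^{(j)}w_j+L_B$ for some $S\subseteq\{j_1,\dots,j_d\}$.

2. Suppose not. Then there are $i\in B$ and $\sigma\in\{1,-1\}$ such that the linear form $h(q)=\sigma q_B^{(i)}$ satisfies $h(p)>0>h(b-p)$. We build a corner $v$ step by step. The number $\varepsilon$ of Lemma 1.1.3 is known before $v^{(j_s)}$ is chosen. We choose this component such that $h(v^{(j_s)}w_{j_s})\le0$ if $\varepsilon=1$, and $h(v^{(j_s)}w_{j_s})\ge0$ if $\varepsilon=0$. Then $x=x(v)$ satisfies

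$$\sigma x^{(i)}\ge h(p)>0,\qquad \sigma\bigl(v^{(i)}-x^{(i)}\bigr)\le h(b-p)<0.$$

This contradicts $x\sqsubseteq v$.

3. Fix a corner $v$ and $\tilde x\in\mathbb X$ with $\tilde x\sqsubseteq v$ and $W\tilde x=\tilde p$. Given $y$, take $x\in\mathbb X$ with $x\sqsubseteq v$ and $Wx=\tilde p+Wy$. By Lemma 1.1.2 we have $x-\tilde x-y\in\Lambda_d$. Thus $y^{(j_d)}\in x^{(j_d)}-\tilde x^{(j_d)}+G_d$. By Lemma 1.1.3, $x^{(j_d)}$ is either $0$ or $v^{(j_d)}$. □

### 1.2 Rounding

The first lemma in this section says that every solution dominates a fixed fraction of a basic solution. Klein [14] uses the same observation.

**Lemma 1.2.1** Let $v\in F$ lie in the closed orthant $\mathbb O$. Then

$$v=\rho+\sum_{t=0}^d\lambda_t\,b_{B_t}$$

for some bases $B_0,\dots,B_d$ with $b_{B_t}\in\mathbb O$, some $\rho\in\mathbb O$, and weights $\lambda_t\ge0$ with $\sum_t\lambda_t=1$ and $\lambda_0\ge1/(d+1)$.

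**Proof.** The polyhedron $\{x\in\mathbb O:Wx=b\}$ is pointed and has dimension at most $d$. Its vertices have the form $b_B$, and its recession cone lies in $\mathbb O$. Apply Carathéodory's theorem to the convex hull of the vertices, and list the largest weight first. □

For an independent set $J$, let $\mathcal C_J$ be the finite set of all $g\ne0$ with

$$\{z\in\Lambda:\operatorname{supp}(z)\subseteq J\cup\operatorname{supp}(g)\}=\mathbb Zg.$$

For such a $g$, the real kernel vectors with support in $J\cup\operatorname{supp}(g)$ form the line $\mathbb Rg$. For $i\in J$ put

$$\gamma(J,i)=\max\{|g^{(i)}|:g\in\mathcal C_J\},$$

where the maximum of the empty set is $0$. The next lemma adapts the rounding argument of Cook et al. [4].

**Lemma 1.2.2** *(Rounding)* Let $v\in F$, let $J$ be independent, and let $x^*\in\mathbb R^n$ satisfy $x^*\sqsubseteq v$ and

$$\min\bigl\{|x^{*(i)}|,\ |v^{(i)}-x^{*(i)}|\bigr\}\ge d\,\gamma(J,i)\qquad\text{for all }i\in J.$$

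Put $p=Wx^*$. If $\Sigma(v)$ meets $p+L_J$, then $p\in\Sigma(v)$.

**Proof.** Choose $x_0,y\in\mathbb X$ with $x_0\sqsubseteq v$, $\operatorname{supp}(y)\subseteq J$, and $p=W(x_0+y)$. Deleting the components in $J$ maps the real kernel of $W$ isomorphically onto a space of dimension $d$. Every vector of this space is a sign-compatible sum of at most $d$ of its support-minimal vectors. Lifting such a sum, we obtain

$$x^*-x_0-y=\sum_t z_t$$

with at most $d$ kernel vectors $z_t$ that are sign-compatible outside $J$. By support-minimality, each $z_t$ spans the space of kernel vectors with support in $J\cup\operatorname{supp}(z_t)$.

If $\mathbb Rz_t\subseteq\mathbb X$, put $z_t'=z_t$. Otherwise $z_t=\mu_tg_t$ with $\mu_t>0$ and $g_t\in\mathcal C_J$, and we put $z_t'=\lfloor\mu_t\rfloor g_t$. The vector $x=x_0+y+\sum_tz_t'$ belongs to $\mathbb X$ and satisfies $Wx=p$.

For $j\notin J$, the number $x^{(j)}$ lies between $x_0^{(j)}$ and $x^{*(j)}$. For $i\in J$, we have $|x^{(i)}-x^{*(i)}|\le d\,\gamma(J,i)$. Therefore $x\sqsubseteq v$. □

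### 1.3 Cells

For every basis $B$ and every $i\notin B$, fix one ordering of the complement of $B$ that ends with $i$. Let $V_0$ be the set of all corners obtained in this way, and put

$$Y=E\cap\bigcap_{v\in V_0}\Sigma(v).$$

Then $|V_0|\le d\,2^d\binom nr$. The conclusions of Lemma 1.1.4 hold for $Y$, with any basis and any last index.

**Definition 1.3.1** *(Cell)* A cell for the basis $B$ is a pair $(J,C)$, where $J\subseteq B$ and $C$ is a non-empty intersection of $Y$ with a coset of $L_J$. In this cell, an index $i\in J$ is *critical* for $p\in C$ if

$$\min\bigl\{|p_B^{(i)}|,\ |(b-p)_B^{(i)}|\bigr\}<d(d+1)\,\gamma(J,i).$$

The cell *captures* $p$ if $p\in C$ and no index in $J$ is critical for $p$.

Note that for $p,\tilde p\in C$, the vector $(p-\tilde p)_B$ belongs to $\mathbb X$ and has support in $J$. Hence, for $i\in J$,

$$p_B^{(i)}=\tilde p_B^{(i)}\quad\Longrightarrow\quad p-\tilde p\in L_{J\setminus\{i\}}.\tag{1.1}$$

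The threshold in Definition 1.3.1 grows with the entries of $W$. However, the spacing of the possible values $p_B^{(i)}$ grows at the same rate. This is why the entries cancel in the next lemma.

**Lemma 1.3.2** Let $(J,C)$ be a cell for $B$, and let $i\in J$. The points of $C$ for which $i$ is critical are covered by the sets $C'$ of at most $4d(d+1)$ cells $(J\setminus\{i\},C')$.

**Proof.** Put $\gamma=\gamma(J,i)$. If $\gamma=0$, there are no such points. Otherwise choose $g\in\mathcal C_J$ with $|g^{(i)}|=\gamma$. The set $J\cup\operatorname{supp}(g)$ is dependent and becomes independent when $i$ is removed. Extend the resulting set to a basis $B'$. Then $i\notin B'$ and $J\subseteq B'\cup\{i\}$.

For the basis $B'$ and the ordering that ends with $i$, we have $\Lambda_d=\mathbb Zg$ and $G_d=\gamma\mathbb Z$. Fix $\tilde p\in C$ and apply part 3 of Lemma 1.1.4, for this basis and ordering, to the vectors $y=(p-\tilde p)_B$ with $p\in C$. It shows that the numbers $p_B^{(i)}$ lie in at most two cosets of $\gamma\mathbb Z$.

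By part 2 of that lemma, these numbers lie between $0$ and $b_B^{(i)}$. Those for which $i$ is critical therefore lie in two half-open intervals of length $d(d+1)\gamma$. This leaves at most $4d(d+1)$ values. By (1.1), one cell suffices for each value. □

**Lemma 1.3.3** For every basis $B$ there is a family of at most $\frac87\,2^dn^{3k}$ cells such that every $p\in Y$ is captured by one of them.

**Proof.** First note that $4d(d+1)r\le n^3$. For $n=2$ this is an equality. For $n\ge3$, the inequality of arithmetic and geometric means gives

$$2\cdot d\,(d+1)(2r)\le2\Bigl(\frac{2n+1}3\Bigr)^3\le2\Bigl(\frac{7n}9\Bigr)^3\le n^3.$$

Put $E_J=E\cap\operatorname{span}\{w_j:j\in J\}$. We claim that if $(J,C)$ is a cell with $\dim E_J\le e$, then at most $1+n^3+\dots+n^{3e}$ cells suffice to capture all points of $C$. We use induction on $|J|$. If $J=\emptyset$, the cell captures all of $C$. Otherwise we distinguish two cases.

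Suppose that $E_{J\setminus\{i\}}=E_J$ for some $i\in J$. Differences of points of $C$ lie in $E_J$, so $p_B^{(i)}$ is constant on $C$. By (1.1), the pair $(J\setminus\{i\},C)$ is a cell, and the induction hypothesis applies to it.

Suppose instead that $\dim E_{J\setminus\{i\}}<\dim E_J$ for all $i\in J$. By Lemma 1.3.2, the points of $C$ that are not captured by $(J,C)$ lie in at most $4d(d+1)r\le n^3$ cells of the form $(J\setminus\{i\},C')$. We keep $(J,C)$ and apply the induction hypothesis, with $e-1$, to each of these cells. This proves the claim.

By part 1 of Lemma 1.1.4, at most $2^d$ cells $(B,C)$ cover $Y$. Apply the claim to them with $e=k$. Since $n^3\ge8$, the geometric sum is at most $\frac87n^{3k}$. □

### 1.4 Choosing the Points

**Proof of Theorem 1.0.1.** For every basis, take the family from Lemma 1.3.3. For each cell $(J,C)$ in these families, select one $v\in F$ with $\Sigma(v)\cap C=\emptyset$, provided that such a point exists. Let $V$ consist of $V_0$ and the selected points. Then

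$$|V|\le2^d\binom nr\Bigl(d+\frac87n^{3k}\Bigr)<2^{d+1}\binom nrn^{3k}.$$

Let $p\in E$, and suppose that $p\notin\Sigma(v)$ for some $v\in F$. We have to find a point of $V$ with the same property. If $p\notin Y$, there is one in $V_0$. So let $p\in Y$.

Represent $v$ as in Lemma 1.2.1, and put $B=B_0$ and $x^*=\sum_t\lambda_t\,p_{B_t}$. Then

$$Wx^*=p,\qquad v-x^*=\rho+\sum_t\lambda_t\,(b-p)_{B_t}.$$

By part 2 of Lemma 1.1.4, all vectors $p_{B_t}$ and $(b-p)_{B_t}$ lie in $\mathbb O$. Hence $x^*\sqsubseteq v$, and for $i\in B$ we have

$$\min\bigl\{|x^{*(i)}|,\ |v^{(i)}-x^{*(i)}|\bigr\}\ge\frac1{d+1}\min\bigl\{|p_B^{(i)}|,\ |(b-p)_B^{(i)}|\bigr\}.$$

Let $(J,C)$ be a cell in the family for $B$ that captures $p$. For $i\in J$, the right-hand side above is at least $d\,\gamma(J,i)$. Since $p\notin\Sigma(v)$, Lemma 1.2.2 shows that $\Sigma(v)$ misses $p+L_J$, and hence misses $C$. Consequently, a point $v'\in V$ was selected for this cell. It satisfies $p\notin\Sigma(v')$. □

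### 1.5 Conclusions

After the corners have been tested, the remaining candidates that fail to decompose the fiber can be rejected a whole cell at a time. The number of cells depends only on $n$, $r$, and $k$. In the next chapter the points of $V$ will serve as scenarios.

## Chapter 2. Stabilization in Two-Stage Stochastic Programming

We first prove Theorem 0.0.3, in a slightly stronger form that we need in Chapter 3. Then we turn to the lower bound and to the computation of $\mathcal H_\infty$.

### 2.1 Replacing Scenarios

**Proposition 2.1.1** Let $z=(u,v_1,\dots,v_N)\in\mathcal G_N$, let $1\le i\le N$, and let $N'\ge\nu(n,r,\min\{m,r\})$. Then $\mathcal G_{N'}$ contains a vector $\tilde z$ whose first two blocks are $u$ and $v_i$.

**Proof.** Put $b=-Tu$, so that all $v_j$ lie in $F$. There are three cases.

*Case 1: $u=0$.* By minimality, exactly one block of $z$ is non-zero, and it belongs to $\mathcal G(W)$. Conversely, every vector of this form belongs to the Graver test set, for any number of scenarios. Since $N'\ge2$, we can place the non-zero block first or second, as required.

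*Case 2: $u\ne0$, and $z$ is a circuit on continuous variables.* Each set $\operatorname{supp}(v_j)$ is independent, since otherwise there would be a non-zero kernel vector of smaller support. Thus each $v_j$ has the form $b_B$, and there are at most $\binom nr\le N'$ distinct second-stage blocks. Form $\tilde z$ from $u$ by listing each of them at least once, starting with $v_i$.

A real kernel vector with support in $\operatorname{supp}(z)$, or in $\operatorname{supp}(\tilde z)$, is determined by its first-stage block. The conditions on that block are the same in both cases. Hence $\tilde z$ has minimal support. It has the same set of entries as $z$, so it is a circuit on continuous variables.

*Case 3: $u\ne0$, and $z$ is $\sqsubseteq$-minimal.* Each $v_j$ is then $\sqsubseteq$-minimal in $F$. Take $V$ from Theorem 1.0.1 for $E=\operatorname{im}T\cap\operatorname{im}W$. For each $v\in V$, let $\hat v$ minimize $\|\cdot\|_1$ on the compact set $\{x\in F:x\sqsubseteq v\}$. Then $\hat v$ is $\sqsubseteq$-minimal in $F$, and $\Sigma(\hat v)\subseteq\Sigma(v)$. Form $\tilde z$ from $u$, $v_i$, and all the $\hat v$, repeating blocks until there are $N'$ scenarios.

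Let $z'\sqsubseteq\tilde z$ belong to the mixed-integer kernel, and let $u'$ be its first-stage block. Then $-Tu'$ lies in $E$ and in $\Sigma(v)$ for all $v\in V$. By Theorem 1.0.1 it lies in $\Sigma(v_j)$ for $j=1,\dots,N$. So $u'$ extends to a mixed-integer kernel vector $z''\sqsubseteq z$, and the minimality of $z$ gives $u'\in\{0,u\}$.

If $u'=u$, then $z'=\tilde z$, because the second-stage blocks of $\tilde z$ are minimal in $F$. If $u'=0$, the same argument applied to $\tilde z-z'$ gives $z'=0$. Therefore $\tilde z\in\mathcal G_{N'}$. □

The proposition gives $\mathcal H_N\subseteq\mathcal H_{N'}$ for every $N$, which proves Theorem 0.0.3.

In Case 3 we brought in scenarios that need not occur in $z$. The following example shows that this is essential: no bound independent of the entries can be obtained by selecting among the given scenarios.

**Example.** Let $K\ge2$, $m=2$, $n=6$, and $A=0$, and let all variables be integer. Let $Tu+Wv=0$ be the system

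$$\begin{aligned}v^{(1)}+v^{(2)}&=u^{(1)}+(K-1)u^{(2)},\\ v^{(2)}+v^{(3)}-(K+1)v^{(4)}+v^{(5)}&=(2K-1)u^{(2)},\\ v^{(5)}+v^{(6)}&=2Ku^{(2)}.\end{aligned}$$

It is solved by $u=(K,1)$ together with each of the vectors

$$v_i=(i-1,\ 2K-i,\ K-i,\ 1,\ 2i,\ 2K-2i),\qquad i=1,\dots,K.$$

Let $u'=(t,0)$ with $0\le t\le K$, and consider the solutions $x\sqsubseteq v_i$ that belong to $u'$. They satisfy $x^{(5)}=x^{(6)}=0$.

- If $x^{(4)}=0$, then $x=(t,0,0,0,0,0)$. This is admissible exactly for $t<i$.
- If $x^{(4)}=1$, then $t\ge x^{(2)}\ge i+1$. Conversely, $(0,t,K+1-t,1,0,0)$ is admissible for every $t>i$.

So scenario $i$ excludes precisely the value $t=i$, and $t=0$ forces $x=0$. In any sign-compatible decomposition of $z=(u,v_1,\dots,v_K)$ into two integer kernel vectors, one summand has a first-stage block $(t,0)$. Hence $z\in\mathcal G_K$, whereas omitting any scenario makes $z$ decomposable. □

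### 2.2 A Lower Bound

Klein [14] used least common multiples to obtain long Graver vectors. We use them to force many scenarios, by assigning a prime to each basis of $W$.

**Theorem 2.2.1** Let $1\le r<n$. There is a pure integer program with $m=1$, $A=0$, and $W\in\mathbb Z^{r\times n}$ of rank $r$ such that $\mathcal H_N\ne\mathcal H_\infty$ for all $N<\binom nr$.

**Proof.** For each $r$-subset $B\subseteq\{1,\dots,n\}$ we construct a matrix $W[B]\in\mathbb Z^{r\times n}$. Its columns in $B$ are the unit vectors $e_1,\dots,e_{r-1}$ and their sum. The other columns are chosen one after another, outside all subspaces spanned by at most $r-1$ earlier columns. Then the minor on $B$ is the only maximal minor of $W[B]$ that vanishes.

Choose distinct primes $\pi(B)>n$ such that $\pi(B)$ divides no non-zero maximal minor of $W[B]$. By the Chinese remainder theorem, there is an integer matrix $W$ with $W\equiv W[B]\pmod{\pi(B)}$ for all $B$. The prime $\pi(B)$ divides the minor of $W$ on $B'$ if and only if $B'=B$. Since there are at least two $r$-subsets, each of them is a basis of $W$.

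Put $c=e_r$ and $T=-c$. Let $\delta(B)$ be the least positive integer for which $\delta(B)c_B$ is integral. By Cramer's rule, it divides the minor of $W$ on $B$. The last row of $W(\delta(B)c_B)=\delta(B)e_r$ shows that $\pi(B)$ divides $\delta(B)$. Thus $\pi(B)$ divides $\delta(B')$ if and only if $B'=B$.

Let $u$ be the least common multiple of all $\delta(B)$. Consider the kernel vector with first-stage block $u$ and one scenario $uc_B$ for each $B$. An integer kernel vector below it, with first-stage block $u'$, must have the scenarios $u'c_B$. Hence $u$ divides $u'$. So the vector is minimal, and $u\in\mathcal H_\infty$.

Now let $(u,v_1,\dots,v_N)$ be any integer kernel vector with $N<\binom nr$. By Lemma 1.2.1, there are bases $B_j$ with $\frac un c_{B_j}\sqsubseteq v_j$. Choose $B$ different from $B_1,\dots,B_N$, and put $u'=u/\pi(B)$. Every $\delta(B_j)$ divides $u'$, and $0<u'<u/n$. Therefore $(u',u'c_{B_1},\dots,u'c_{B_N})$ is a non-zero integer kernel vector strictly below $(u,v_1,\dots,v_N)$. We conclude that $u\notin\mathcal H_N$. □

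Let $N^*(m,n)$ be the least number from which on $\mathcal H_N=\mathcal H_\infty$ holds for all programs with at most $m$ first-stage variables and $n$ second-stage variables. Theorems 0.0.3 and 2.2.1 together give the following.

**Corollary 2.2.2** For $m\ge1$ and $n\ge2$,

$$\frac{2^n}{n+1}\le\binom n{\lfloor n/2\rfloor}\le N^*(m,n)\le2\cdot3^nn^{3\min\{m,n\}}.$$

In particular, $N^*(m,n)=2^{\Theta(n)}$ for $m=O(n/\log n)$.

### 2.3 Structure and Computation of $\mathcal H_\infty$

By Theorem 0.0.3, the building blocks are projections of a single Graver test set. We record two properties of such sets. The first is standard, compare [12, Lemma 2.7.2].

**Lemma 2.3.1** Let $M$ be an integer matrix with $D$ columns and entries of absolute value at most $\Delta$, where $\Delta\ge1$. Then $\|z\|_\infty\le D(D\Delta)^D$ for all $z\in\mathcal G(M)$. Moreover, every coordinate projection of $\mathcal G(M)$ is a finite union of relatively open rational polytopes.

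**Proof.** By Cramer's rule, the components of a circuit are at most $(D\Delta)^D$ in absolute value. A $\sqsubseteq$-minimal vector is a sign-compatible non-negative combination of at most $D$ circuits. By minimality, no coefficient exceeds $1$. This proves the bound.

Consequently, only finitely many integer parts are possible for $z$ and for the vectors $z'\sqsubseteq z$. After listing them, minimality of $z$ is expressed by rational linear inequalities, Boolean operations, and real quantifiers. Fourier-Motzkin elimination removes these quantifiers, as well as those of a projection. A bounded set with such a quantifier-free description is a finite union of relatively open rational polytopes. □

**Corollary 2.3.2** For every two-stage mixed-integer program, the building blocks of each stage form a finite union of relatively open rational polytopes.

For pure integer programs this recovers Hemmecke's finiteness theorem without using Maclagan's theorem.

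For the computation we use a result of Eisenbrand and Shmonin [8]. Given a rational matrix $M$ and a rational polyhedron $Q$, it decides whether $Mx\le c$ has an integer solution for every $c$ such that $(c,z)\in Q$ for some integer vector $z$. The running time is polynomial if the dimensions of $x$ and $z$ are fixed.

**Corollary 2.3.3** Fix $m$ and $n$, and let all variables be integer. Given $A$, $T$, and $W$ in binary encoding, membership in $\mathcal H_\infty$ can be decided in polynomial time, and $\mathcal H_\infty$ can be listed with polynomial delay.

**Proof.** Let $N=2\cdot3^nn^{3n}$, which is a constant. We first decide whether a given box contains an element of $\mathcal G_N$. Fix a closed orthant, with sign vector $\sigma$. An integer vector $z$ in this orthant with $A_Nz=0$ and $\sigma^\intercal z\ge1$ fails to be minimal exactly if the system

$$A_Nx=0,\qquad x\sqsubseteq z,\qquad 1\le\sigma^\intercal x\le\sigma^\intercal z-1$$

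has an integer solution. This is a linear system in $x$ whose right-hand side is affine in $z$. By [8], we can decide in polynomial time whether it is solvable for all such $z$ in the box. There are only constantly many orthants.

Start with the box from Lemma 2.3.1. Prescribing the block $u$ or the block $v_1$ decides membership; by symmetry, every second-stage building block occurs as some $v_1$. To list the blocks, bisect the range of $u$ depth first and discard the boxes that miss $\mathcal G_N$. Then do the same for $v_1$. The search has polynomial depth, and every retained box leads to an output. □

### 2.4 Conclusions

The number of scenarios needed for $\mathcal H_\infty$ is bounded in terms of $n$ alone, and exponential growth in $n$ cannot be avoided. Since this bound allows an arbitrary first stage, we can apply it at any node of a scenario tree. We do so in the next chapter.

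## Chapter 3. Stabilization in Multi-Stage Stochastic Programming

Consider stages $0,\dots,\tau$, where $\tau\ge1$. Stage $t$ has $n_t\ge1$ variables with fixed integrality requirements, and integer matrices $A_{t,0},\dots,A_{t,t}$. A *scenario tree* is a finite rooted tree whose leaves all have depth $\tau$. Each node $\alpha$ of depth $t$ carries a block $z_\alpha$ of $n_t$ variables and the constraints

$$\sum_{s=0}^tA_{t,s}\,z_{\alpha_s}=0,$$

where $\alpha_0,\dots,\alpha_t=\alpha$ is the path from the root. For a scenario tree $\mathcal T$, let $\mathcal H_{\mathcal T}$ contain the blocks $z_\alpha$ of all Graver test set vectors, labeled with their stages. Let $\mathcal H_\infty$ be the union of these sets over all scenario trees.

Put $s_\tau=n_\tau$, and define for $t=\tau,\dots,1$

$$N_t=2\cdot3^{s_t}s_t^{3s_t},\qquad s_{t-1}=n_{t-1}+N_ts_t.$$

Let $\mathcal T^*$ be the scenario tree in which every node of depth $t-1$ has $N_t$ children. It depends only on $n_1,\dots,n_\tau$.

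**Theorem 3.0.1** *(A Universal Scenario Tree)* For all matrices $A_{t,s}$ and all integrality requirements, $\mathcal H_\infty=\mathcal H_{\mathcal T^*}$.

**Proof.** Take a Graver test set vector for an arbitrary scenario tree, and mark one node. We transform the tree into $\mathcal T^*$, working from the leaves to the root and preserving the marked block.

Suppose that all subtrees rooted at depth $t$ already have the shape they have in $\mathcal T^*$. This is true for $t=\tau$. Each of them then carries $s_t$ variables. Let $\alpha$ be a node of depth $t-1$. Regard the subtrees rooted at its children as scenarios, and regard all other variables of the tree as the first stage.

The constraints of the nodes outside these subtrees involve only first-stage variables, and they form a matrix $A$. The constraints inside each subtree form a matrix $(T\,|\,W)$. It is the same for all children, and $W$ has $s_t$ columns. By Proposition 2.1.1, we can replace these subtrees by exactly $N_t$ subtrees of the same shape and again obtain a Graver test set vector. The first stage and one subtree of our choice remain unchanged. If the marked node lies in one of the subtrees, we keep that one.

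We do this for every node of depth $t-1$ and then decrease $t$. In the end we have a Graver test set vector for $\mathcal T^*$ that contains the marked block. □

Together with Lemma 2.3.1 we obtain the following.

**Corollary 3.0.2** For every multi-stage mixed-integer program of the above form, the building blocks of each stage form a finite union of relatively open rational polytopes. In particular, $\mathcal H_\infty$ is bounded and has only finitely many integer parts.

In the pure integer case, this gives a new proof that the set of building blocks is finite [2].

## Chapter 4. Some Open Problems

Corollary 2.2.2 does not determine the order of $\log N^*(m,n)$ when $m$ is large. The loss comes from the factor $n^3$ that Lemma 1.3.3 spends on each dimension of $E$.

**Problem 4.0.1** Is $N^*(m,n)=2^{O(n)}$ uniformly in $m$? For fixed rank $r$, does a number of scenarios polynomial in $n$ suffice?

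The branching numbers of $\mathcal T^*$ gain one exponential with each stage.

**Problem 4.0.2** Does Theorem 3.0.1 hold for a tree whose size is bounded by an elementary function of $n_0+\dots+n_\tau$?

## Conclusions

The building blocks of a stochastic program can become arbitrarily long when the matrix entries grow. We have shown that the number of scenarios needed to produce them stays bounded. This holds for any fixed number of stages and any mixture of integer and continuous variables, provided that the matrices and the integrality requirements depend only on the stage. For two stages and $m=O(n/\log n)$, the worst-case number of scenarios is $2^{\Theta(n)}$.

## Bibliography

[1] W. W. Adams, S. Hoşten, P. Loustaunau, and J. L. Miller. SAGBI and SAGBI-Gröbner bases over principal ideal domains. *Journal of Symbolic Computation* **27** (1999), 31-47.

[2] M. Aschenbrenner and R. Hemmecke. Finiteness theorems in stochastic integer programming. *Foundations of Computational Mathematics* **7** (2007), 183-227.

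[3] C. Brand, M. Koutecký, A. Lassota, and S. Ordyniak. Sometimes, convex separable optimization is much harder than linear optimization, and other surprises. arXiv:2111.08048, 2021.

[4] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming* **34** (1986), 251-264.

[5] J. Cslovjecsek, F. Eisenbrand, M. Pilipczuk, M. Venzin, and R. Weismantel. Efficient sequential and parallel algorithms for multistage stochastic integer programming using proximity. In *Proceedings ESA 2021*, LIPIcs **204**, 33:1-33:14.

[6] J. Cslovjecsek, M. Koutecký, A. Lassota, M. Pilipczuk, and A. Polak. Parameterized algorithms for block-structured integer programs with large entries. In *Proceedings SODA 2024*, 740-751.

[7] F. Eisenbrand and T. Rothvoss. A parameterized linear formulation of the integer hull. arXiv:2501.02347, 2025.

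[8] F. Eisenbrand and G. Shmonin. Parametric integer programming in fixed dimension. *Mathematics of Operations Research* **33** (2008), 839-850.

[9] E. Eisenschmidt, R. Hemmecke, and M. Köppe. Computation of atomic fibers of Z-linear maps. arXiv:0704.2708, 2007.

[10] R. E. Gomory. Some polyhedra related to combinatorial problems. *Linear Algebra and its Applications* **2** (1969), 451-558.

[11] J. E. Graver. On the foundations of linear and integer linear programming I. *Mathematical Programming* **9** (1975), 207-226.

[12] R. Hemmecke. *On the Decomposition of Test Sets: Building Blocks, Connection Sets, and Algorithms.* Dissertation, Gerhard-Mercator-Universität Duisburg, 2001.

[13] R. Hemmecke and R. Schultz. Decomposition of test sets in stochastic integer programming. *Mathematical Programming* **94** (2003), 323-341.

[14] K.-M. Klein. About the complexity of two-stage stochastic IPs. *Mathematical Programming* **192** (2022), 319-337. arXiv:1901.01135.

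[15] K.-M. Klein and J. Reuter. Collapsing the tower: on the complexity of multistage stochastic IPs. arXiv:2110.12743, 2021.

[16] K. Ligthart. Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330, 2026.

[17] D. Maclagan. Antichains of monomial ideals are finite. *Proceedings of the American Mathematical Society* **129** (2001), 1609-1615.

[18] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, Chichester, 1986.
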